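# A Short Proof of the Maximum Capacity Theorem for Saturated Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Botelho characterized the saturated linear networks with $n$ cells and $3^n-2^n+1$ fixed points, the largest finite number possible, by the signs of exponentially many determinants. We give a short, self-contained proof of this theorem. Both sides of the equivalence turn out to say that the weights between distinct cells are negative and that the weights entering each cell add up to more than one.

## 1 Introduction

A recurrent neural network can store a piece of information as a configuration that its update rule leaves unchanged. The number of such configurations is its capacity. For networks of saturated linear cells, Botelho [1] proved that a finite capacity is at most $3^n-2^n+1$. The main result of that paper, [1, Theorem 4.2], states that the bound is attained exactly when certain determinants built from the weights have prescribed signs.

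The proof in [1], the only earlier one we know, translates the fixed point conditions on each face of the unit cube into determinants. Both directions use Cramer's rule and a cofactor identity. Necessity also takes an induction on the dimension of the face, with a passage to larger faces to make the inequalities strict. Botelho has a companion preprint [2] on brain-state-in-a-box models, which we have not been able to consult.

We pass instead through a third condition, which is not stated in [1]:

$$\omega_{ij}<0\quad (i\ne j),\qquad\qquad \sum_j\omega_{ij}>1\quad\text{for every } i.$$

It follows from either side of the theorem by looking at just $n+1$ vertices of the cube. In turn, it gives a maximum principle, which locates all the fixed points and settles all the signs. The induction and Cramer's rule disappear, and the only manipulation of determinants left is one column operation.

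The ingredients have precedents. The counting argument for the upper bound is Botelho's. Identity (5) below is a form of [1, Lemma 4.1], and Curto, Geneson and Morrison use an analogous identity for threshold-linear networks [4, Lemma 2.13]. Examining an extreme coordinate is the classical way to treat diagonally dominant matrices [7] and discrete maximum principles [3]. Greenberg [5] and Hui and Żak [6] used diagonal dominance as a sufficient condition for the stability of vertices in brain-state-in-a-box models. None of these results is assumed here.

Section 2 splits the set of fixed points into convex pieces, and Section 3 draws the consequence for infinite capacity. Section 4 proves the bound and the characterization, and then identifies the stable configurations.

## 2 Basic Definitions and Notation

Let $N=\{1,\dots,n\}$ and $\mathcal H=[0,1]^n$. We write $\mathbf O$ for the origin and $\mathbf 1_S$ for the indicator vector of a set $S\subset N$. The network with real weight matrix $\mathbf W=[\omega_{ij}]$ is the map $T:\mathcal H\to\mathcal H$ given by

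$$T(\mathbf x)_i=\sigma\big((\mathbf{Wx})_i\big),\qquad \sigma(t)=\min\{1,\max\{0,t\}\}.$$

Put $\mathbf M=[m_{ij}]=\mathbf W-\mathbf I$; this is the matrix $\widetilde{\mathbf W}$ of [1]. Its principal submatrix on $A\subset N$ is $\mathbf M_A$, with the convention $\det\mathbf M_\emptyset=1$.

**Definition 2.1** *The* **capacity** *of the network is the cardinality of the set $\mathrm{Fix}(T)$ of fixed points of $T$.*

**Definition 2.2** *A* **pattern** *is an ordered pair $(A_0,A_1)$ of disjoint subsets of $N$. Its* **free cells** *are the elements of $A=N\setminus(A_0\cup A_1)$, and it is* **active** *if $A_1\neq\emptyset$. Its* **piece** *$K(A_0,A_1)$ is the set of $\mathbf x\in\mathcal H$ that satisfy the equations*

$$x_i=0\ \ (i\in A_0),\qquad x_i=1\ \ (i\in A_1),\qquad (\mathbf{Mx})_i=0\ \ (i\in A)\tag{1}$$

*and the inequalities*

$$(\mathbf{Mx})_i\le 0\ \ (i\in A_0),\qquad (\mathbf{Mx})_i\ge 0\ \ (i\in A_1).\tag{2}$$

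Of the $3^n$ patterns, $3^n-2^n$ are active.

**Lemma 2.1** *$\mathrm{Fix}(T)$ is the union of the pieces.*

**Proof:** For $s\in[0,1]$, we have $\sigma(s+t)=s$ exactly when $t=0$, or $s=0$ and $t\le0$, or $s=1$ and $t\ge0$. Apply this with $s=x_i$ and $t=(\mathbf{Mx})_i$ for each $i$. $\diamondsuit$

## 3 Networks with Infinite Capacity

Two points in one piece already make the capacity infinite. We use this fact in the following form.

**Lemma 3.1** *Unless the capacity is infinite, every piece has at most one point, and the piece of every inactive pattern is $\{\mathbf O\}$.*

**Proof:** A piece is a convex set of fixed points, so it is infinite if it has two points. If $A_1=\emptyset$, then $\mathbf O$ satisfies (1) and (2). $\diamondsuit$

## 4 Networks with Maximum Capacity

Counting the pieces gives the upper bound, together with a description of the case of equality.

**Theorem 4.1** *A finite capacity is at most $3^n-2^n+1$. If equality holds, the piece of each active pattern is a single point, which lies in the piece of no other pattern.*

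**Proof:** By Lemmas 2.1 and 3.1, $\mathrm{Fix}(T)$ is the union of $\{\mathbf O\}$ and the pieces of the $3^n-2^n$ active patterns, and each of these sets has at most one point. Equality forces them to be nonempty and pairwise disjoint. $\diamondsuit$

A network with exactly $3^n-2^n+1$ fixed points is said to have **maximum capacity**.

**Example:** Let $\omega_{ii}=n+1$, and let $\omega_{ij}=-1$ for $i\ne j$. Given an active pattern, let $\mathbf x$ equal $0$ on $A_0$, $1$ on $A_1$, and $t=|A_1|/(|A_0|+|A_1|+1)$ on $A$. Then $(\mathbf{Mx})_i=(n+1)(x_i-t)$, so $\mathbf x$ is fixed. By the next theorem, these points and $\mathbf O$ are the only fixed points.

We now define Botelho's determinants. Take an active pattern and $i\in A_0\cup A_1$. Replace column $i$ of $\mathbf M$ by $\mathbf M\mathbf 1_{A_1}$, the sum of the columns indexed by $A_1$, and keep only the rows and columns indexed by $A\cup\{i\}$. Let $D_i(A_0,A_1)$ be the determinant of the result. In the notation of [1],

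$$D_i(A_0,A_1)=\det\Big(\mathcal L_{(A_0\cup A_1)\setminus\{i\}}\circ\mathcal L^i_{A_1}(\widetilde{\mathbf W})\Big).$$

The equivalence of (a) and (b) below is [1, Theorem 4.2]. It is stated there under the standing assumption that $\mathrm{Fix}(T)$ is finite, which we do not need.

**Theorem 4.2** *For every $n\ge1$ and every real $n\times n$ matrix $\mathbf W$, the following are equivalent.*

*(a) The network has maximum capacity.*

*(b) $\det\mathbf M\ge0$, and for every active pattern, $D_i(A_0,A_1)<0$ if $i\in A_0$ and $D_i(A_0,A_1)>0$ if $i\in A_1$.*

*(c) $\omega_{ij}<0$ for all $i\ne j$, and $\sum_j\omega_{ij}>1$ for all $i$.*

**Proof:** In terms of $\mathbf M$, condition (c) reads

$$(\mathbf M\mathbf 1_{\{j\}})_i<0\ \ (i\neq j),\qquad (\mathbf M\mathbf 1_N)_i>0\ \ (i\in N).\tag{3}$$

We go from (b) to (a) and back, each time through (c).

**(b) ⇒ (c).** For nonempty $S$, the determinant $D_i(N\setminus S,S)$ has size $1\times1$ and equals $(\mathbf M\mathbf 1_S)_i$. The choices $S=\{j\}$ and $S=N$ give (3).

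**(c) ⇒ (a).** We use the following maximum principle.

**Lemma 4.1** *Assume (c), and let $\mathbf v\in\mathbb R^n$ be nonzero. If $v_i=\max_j v_j\ge0$, then $(\mathbf{Mv})_i>0$. If $v_i=\min_j v_j\le0$, then $(\mathbf{Mv})_i<0$.*

Indeed, in the first case every term on the right of

$$(\mathbf{Mv})_i=\Big(\sum_j m_{ij}\Big)v_i+\sum_{j\ne i}(-m_{ij})(v_i-v_j)$$

is nonnegative, and they all vanish only if $\mathbf v=\mathbf O$. The second case is the first applied to $-\mathbf v$. This proves the lemma.

It follows that $\det\mathbf M_A>0$ for every $A\subset N$. To see this, let $\lambda$ be a real eigenvalue of $\mathbf M_A$. Extend a real eigenvector by zeros to $\mathbf v\in\mathbb R^n$, with its sign chosen so that its largest coordinate $v_i$ is positive. Then $i\in A$ and $\lambda v_i=(\mathbf{Mv})_i>0$. So the real eigenvalues are positive, while the others come in conjugate pairs.

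In particular, for each pattern the linear system (1), which amounts to a system for the free coordinates with matrix $\mathbf M_A$, has exactly one solution $\mathbf x\in\mathbb R^n$. By Lemma 2.1 every fixed point is one of these solutions. For an inactive pattern the solution is the fixed point $\mathbf O$.

Consider an active pattern, so that $\mathbf x\ne\mathbf O$. The coordinates of $\mathbf x$ outside $A$ are $0$ or $1$. If a free coordinate were $\ge1$, then $\mathbf x$ would attain a positive maximum on $A$. If one were $\le0$, then $\mathbf x$ would attain a nonpositive minimum on $A$. Both contradict Lemma 4.1, because $\mathbf{Mx}$ vanishes on $A$. Hence $0<x_i<1$ for $i\in A$. Every coordinate in $A_0$ is therefore a minimum and every coordinate in $A_1$ is a maximum, and Lemma 4.1 gives

$$(\mathbf{Mx})_i<0\ \ (i\in A_0),\qquad (\mathbf{Mx})_i>0\ \ (i\in A_1).\tag{4}$$

Thus $\mathbf x$ is a fixed point. It equals $0$ exactly on $A_0$ and $1$ exactly on $A_1$, so different active patterns give different nonzero points. The capacity is $3^n-2^n+1$.

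**(a) ⇒ (c).** Let $S\ne\emptyset$. By Theorem 4.1 the piece $K(N\setminus S,S)$ contains a point, which by (1) is $\mathbf 1_S$. The inequalities (2) are strict at this point: if $(\mathbf M\mathbf 1_S)_i=0$, then $\mathbf 1_S$ would also lie in the piece of the pattern obtained by making cell $i$ free, contrary to Theorem 4.1. The choices $S=\{j\}$ and $S=N$ give (3).

**(c) ⇒ (b).** We have shown that (c) makes every $\det\mathbf M_A$ positive, including $\det\mathbf M$. Take an active pattern, the solution $\mathbf x$ of (1), and $i\in A_0\cup A_1$. In the matrix defining $D_i(A_0,A_1)$, add to column $i$ the combination of the columns $j\in A$ with coefficients $x_j$. Column $i$ becomes the restriction of $\mathbf{Mx}$ to $A\cup\{i\}$, which by (1) vanishes off the diagonal. Therefore

$$D_i(A_0,A_1)=(\mathbf{Mx})_i\,\det\mathbf M_A,\tag{5}$$

and (4) gives the required signs. $\diamondsuit$

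### 4.1 Overall Dynamics

The maximum principle also yields the description of the stable configurations given in [1, Section 4.1].

**Definition 4.1** *A fixed point is* **stable** *if it is the limit of every orbit that starts sufficiently close to it in $\mathcal H$.*

**Corollary 4.1** *In a network with maximum capacity, the stable fixed points are exactly the $2^n-1$ vertices of $\mathcal H$ other than $\mathbf O$.*

**Proof:** If $\mathbf x$ is a nonzero vertex, (4) shows that $(\mathbf{Wx})_i<0$ where $x_i=0$ and $(\mathbf{Wx})_i>1$ where $x_i=1$. So $T$ maps a whole neighborhood of $\mathbf x$ to $\mathbf x$.

Any other fixed point $\mathbf x$ solves (1) for a pattern with $A\ne\emptyset$; for $\mathbf O$, take $A=N$. Let $F$ be the face of $\mathcal H$ whose points agree with $\mathbf x$ outside $A$. By Lemma 4.1 and $T(\mathbf O)=\mathbf O$, the map $T$ never changes a coordinate equal to $0$ or $1$, so $T(F)\subset F$.

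For $\mathbf y\in F\setminus\{\mathbf x\}$, put $\mathbf v=\mathbf y-\mathbf x$ and choose $i$ with $|v_i|$ largest. Then $i\in A$, so $(\mathbf{My})_i=(\mathbf{Mv})_i$, which has the sign of $v_i$ by Lemma 4.1. Since $\sigma$ is nondecreasing and fixes $y_i$, the number $T(\mathbf y)_i=\sigma\big(y_i+(\mathbf{Mv})_i\big)$ is at least as far from $x_i$ as $y_i$ is. Hence

$$\|T(\mathbf y)-\mathbf x\|_\infty\ge\|\mathbf y-\mathbf x\|_\infty .$$

So no orbit starting in $F\setminus\{\mathbf x\}$ converges to $\mathbf x$. As $F$ has positive dimension, $\mathbf x$ is not stable. $\diamondsuit$
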